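# The BAR Trade-off under Changing Facts: Exponential Inference Budgets and Their Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The BAR Theorem of Zhou et al. (2025) says that an authentic, reasoning LLM service needs an inference budget linear in the task size $n$. We show that the budget can be exponential when facts change while they are being retrieved, even if computation, caching and prefetching are free. For majority we find the optimal budget, including its leading constant over a wide range. For general tasks we locate a sharp threshold at which the worst-case budget jumps from polynomial to $2^{(1-o(1))n}$, and we prove a matching upper bound. For monotone tasks we determine the worst-case exponent up to logarithmic factors.

## 1 Introduction

Zhou et al. (2025) study three properties of an LLM service: its inference **budget**, its **authenticity**, measured by a KL divergence, and its **reasoning**. They assume that reasoning takes $c_1n$ tokens of duration $\tau$ and that authenticity takes $k$ retrieval calls of duration $\rho$. They conclude that latency is at least $c_1\tau n+k\rho$.

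Authenticity contributes only an assumed constant to this bound. If the answer depends on $n$ fixed facts, retrieval cannot contribute much more, because $n$ calls reveal everything. But one of their reasons for retrieval is the need for current evidence, and that need arises because facts change. The first facts retrieved may then be out of date before the last ones arrive. We work out what this costs.

### 1.1 Earlier Work on the Three Trade-offs

- **Reasoning vs. Budget.** Linear chain-of-thought lower bounds are known for parity under hard attention (Amiri et al., 2025) and for majority in a bounded-bandwidth model (Tomlinson et al., 2026). Both restrict the architecture and keep the input fixed.
- **Budget vs. Authenticity.** With independently noisy reads of a fixed input, majority and parity take $\Theta(n\log n)$ calls (Feige et al., 1994). Speculation can hide part of the latency of retrieval (Saberi et al., 2026).
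- **Authenticity vs. Reasoning.** The closest earlier work is the evolving-data model of Anagnostopoulos et al. (2011, 2012), in which an algorithm probes an input that changes between probes. That work bounds the error at prescribed times. Here the system may choose when to answer, and we ask how long it must wait. Our dynamics are the standard ones from the study of noise sensitivity (Benjamini et al., 1999). Piryani et al. (2026) study empirically how often real answers change.

### 1.2 Research Question

How far can the linear BAR bound be raised when facts change? Let $\delta$ be the rate at which each fact is redrawn, with time measured in retrieval calls. The table summarizes our answers. The constant $z$ and the threshold $n_1=\Theta(\delta^{-1/2})$ are explicit and depend on the tolerances.

| Task | Size | Optimal budget |
|---|---|---|
| Majority (Theorem 1) | $\delta^{-1}\ll n\ll\delta^{-2}$ | $\delta^{-1}e^{(z^2+o(1))\delta n}$ |
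| Majority (Theorem 1) | $n$ above $(z\delta)^{-2}$ | no budget suffices |
| Every task (Theorem 2) | $n$ below $n_1$ | $O(\delta^{-1}\ln(1/\delta))$ |
| Hardest answerable task (Theorem 2) | $n$ above $n_1$ | $2^{(1+o(1))\min\{n,\ \ln(1/\delta)/(2\delta)\}}$ |
| Hardest monotone task (Theorem 3) | $\delta^{-2/3}\ln^2 n\le n\le c/\delta$ | $\exp(\widetilde\Theta(\delta^2n^3))$ |

The lower bounds hold for every architecture and every adaptive retrieval policy.

## 2 Methodology

### 2.1 Preliminaries

The following three premises define the model.

**Premise B1 (Facts change).** At slot $t\in\mathbb Z$ the world is $X_t\in\{\pm1\}^n$. Its coordinates are independent stationary Markov chains, each flipping between consecutive slots with probability $(1-e^{-\delta})/2$. A *task* is a function $f:\{\pm1\}^n\to\{\pm1\}$. The true answer at slot $t$ is $f(X_t)$.

**Premise B2 (Retrieval takes time).** In each slot a *system* may read the current value of one fact. It chooses the fact using its earlier reads and a random seed independent of the world. It knows $f$ and $\delta$, has unlimited memory and computation, and may start prefetching at any fixed slot in the past. The question arrives at slot $0$, and the system answers at a stopping time $\sigma\ge0$. We set
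$$\mathcal L_{\rm budget}=\mathbb E\,\sigma .$$
If a call takes $\rho$ seconds and a fact is redrawn on average every $\Lambda$ seconds, then $\delta=\rho/\Lambda$ and the expected latency is $\rho\,\mathbb E\sigma$.

**Premise B3 (Authenticity and reasoning).** Let $H_t$ be the history through slot $t$, including the seed. The factual distribution $q_t$ is the law of $f(X_t)$ given $H_t$. Let $y_t$ be a most likely value under $q_t$, and let $e_t=1-q_t(y_t)$. Thus $y_t$ is the conclusion best supported by the evidence, and $e_t$ is the probability that it is false.

The system samples its answer from a distribution $p$ determined by $H_\sigma$. Its losses are
$$\mathcal L_{\rm auth}=\mathbb E\,D_{\rm KL}(q_\sigma\|p),\qquad \mathcal L_{\rm reason}=\mathbb E\,[1-p(y_\sigma)].$$
The first is the loss of Zhou et al. with an average in place of a supremum. Our upper bounds meet both tolerances on every history, so the results also hold for suprema.

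**Notation.** Write $\mathrm{kl}$ for the binary KL divergence and $\Phi$ for the standard normal distribution function. Fix tolerances $0<\varepsilon_r<1/2$ and $0<\varepsilon_h<\mathrm{kl}(\tfrac12\|\varepsilon_r)$. Define $\varepsilon\in(\varepsilon_r,\tfrac12)$ and $z>0$ by
$$\mathrm{kl}(\varepsilon\|\varepsilon_r)=\varepsilon_h,\qquad \Phi(-z)=\varepsilon .$$
Let $T(f)$ be the infimum of $\mathcal L_{\rm budget}$ subject to $\mathcal L_{\rm auth}\le\varepsilon_h$ and $\mathcal L_{\rm reason}\le\varepsilon_r$. If no system meets both tolerances, $T(f)=\infty$.

Implicit constants may depend on the tolerances and on other parameters declared fixed. We put
$$\kappa=1-e^{-\delta},\qquad v=\frac1{1-e^{-2\delta}} .$$
As $\delta\to0$, we have $\kappa=\delta+O(\delta^2)$ and $\delta v=\tfrac12+O(\delta)$.

### 2.2 Formalism

#### 2.2.1 Lemma 1 (Both losses together require confidence)

*(a) A system meeting both tolerances has $\mathbb E\,e_\sigma\le\varepsilon$.*

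*(b) If $e_\sigma\le\varepsilon$ always, some choice of $p$ meets both tolerances on every history.*

*(c) Let $\varepsilon'>\varepsilon$. If $\Pr[e_t\le\varepsilon']\le\omega$ for every system and every $t\ge0$, then*
$$T(f)\ge\frac{(1-\varepsilon/\varepsilon')^2}{4\omega}-1 .$$

*Proof.* Put $r=1-p(y_\sigma)$, so that $D_{\rm KL}(q_\sigma\|p)=\mathrm{kl}(e_\sigma\|r)$.

(a) Joint convexity gives $\mathrm{kl}(\mathbb Ee_\sigma\|\mathbb Er)\le\varepsilon_h$. Since $\mathbb Er\le\varepsilon_r<\varepsilon$, having $\mathbb Ee_\sigma>\varepsilon$ would make the left side exceed $\mathrm{kl}(\varepsilon\|\varepsilon_r)=\varepsilon_h$.

(b) Take $r=\min\{e_\sigma,\varepsilon_r\}$.

(c) Let $a=1-\varepsilon/\varepsilon'$. By (a) and Markov's inequality, $\Pr[e_\sigma\le\varepsilon']\ge a$. A union bound gives $a\le K\omega+\Pr[\sigma\ge K]$ for every integer $K\ge0$. With $K=\lfloor a/(2\omega)\rfloor$ we obtain $\mathbb E\sigma\ge aK/2\ge a^2/(4\omega)-1$. ∎

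#### 2.2.2 Lemma 2 (What a system can know)

*Given $H_t$, the coordinates of $X_t$ are independent. If fact $i$ was last read at slot $t-a_i$ with value $u_i$, its conditional mean is*
$$m_i=u_ie^{-\delta a_i}.$$
*An unread fact has age $a_i=\infty$ and mean $0$. The finite ages are distinct.*

*The sum $M_t=\sum_im_i$ satisfies*
$$M_{t+1}=e^{-\delta}M_t+\xi_{t+1},\tag{1}$$
*where, given $H_t$, the variable $\xi_{t+1}$ has mean $0$, variance at most $1$, and absolute value at most $2$. Moreover $\mathbb EM_t^2\le v$, and for $b\ge0$,*
$$\Pr[|M_t|\ge b]\le2\exp\Big(-\frac{b^2}{2\min\{n,v\}}\Big).\tag{2}$$

*Proof.* Fix the seed. A history is then the event that specified facts have specified values at specified slots. This is an intersection of events that each concern one chain, so conditioning on it preserves independence. The Markov property gives the means. The ages are distinct because each slot has at most one read.

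If fact $i$ is read at slot $t+1$, then $\xi_{t+1}=X_{t+1,i}-e^{-\delta}m_i$, which is a centered $\pm1$ variable. If nothing is read, $\xi_{t+1}=0$. This proves (1).

Unrolling (1) gives $M_t=\sum_{a\ge0}e^{-\delta a}\xi_{t-a}$. Hence $\mathbb EM_t^2\le v$, and Hoeffding's lemma gives $\mathbb Ee^{\theta M_t}\le e^{\theta^2v/2}$. Since $M_t=\mathbb E[\sum_iX_{t,i}\mid H_t]$, Jensen's inequality also gives $\mathbb Ee^{\theta M_t}\le e^{\theta^2n/2}$. These two bounds imply (2). ∎

#### 2.2.3 Lemma 3 (Budget upper bound by repetition)

A *plan of length $W\ge1$* assigns distinct ages $a_i\in\{0,\dots,W-1\}$ to a set $I$ of facts. For $u\in\{\pm1\}^I$, consider the product distribution with means $u_ie^{-\delta a_i}$ on $I$ and $0$ elsewhere. Let $e(u)$ be the probability of the less likely value of $f$ under this distribution.

*If at least a fraction $\omega>0$ of the patterns $u$ satisfy $e(u)\le\varepsilon$, then*
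$$T(f)\le\frac2\omega\Big(W+\big\lceil\delta^{-1}\ln(2W)\big\rceil\Big).$$

*Proof.* Repeat the following trial. Idle for $\lceil\delta^{-1}\ln(2W)\rceil$ slots. During the next $W$ slots, read each $i\in I$ exactly $a_i$ slots before the last one. Stop if the observed pattern satisfies $e(u)\le\varepsilon$. By Lemma 2 we then have $e_\sigma=e(u)$, so Lemma 1(b) applies.

Given the earlier trials, the values read are independent, with means at most $1/(2W)$ in absolute value. Each pattern therefore has probability at least
$$2^{-|I|}\Big(1-\frac1{2W}\Big)^{|I|}\ge2^{-|I|-1}.$$
So each trial succeeds with conditional probability at least $\omega/2$. ∎

#### 2.2.4 Lemma 4 (A monotone task that stale evidence does not decide)

This lemma is used only for Theorem 3. The construction places random DNFs in the style of Talagrand (1996) under an AND gate, as in the resilient functions of Ajtai and Linial (1993). The property we need is balance under all suitably noisy product distributions at once.

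*For every fixed $\gamma\in(0,1/8)$ there is $\theta>0$ such that the following holds for large $n$. Let $\nu\in(0,1/2)$ satisfy $\nu^2n=\Omega(\ln^6n)$, and put*
$$w=\Big\lceil\frac{40\ln n}{\nu}\Big\rceil,\qquad D=\frac{\theta n}{w\ln n}.$$
*There is a monotone $f$ such that $|\Pr[f=+1]-\frac12|\le4\gamma$ under every product distribution whose means satisfy*

- *$|\sum_im_i|\le D$, and*
- *$|m_i|\le1-2\nu$ for at least $n/2$ indices $i$.*

*Proof.* Note that $D^2/n=\Omega(\ln^2n)$ and $D/n=o(\nu)$.

**Construction.** Let $k=n^2$ and $\lambda=\ln(k/\ln2)$. Let $f$ be the AND of $k$ independent random DNFs, with $+1$ meaning true. Each DNF has a Poisson number of terms, with mean $2^w\lambda$. Each term is an independent uniform tuple in $[n]^w$, satisfied when all its coordinates are $+1$. The function $f$ is monotone.

**Sources.** A *source* is a pair $(u,U)$ with $u\in\{\pm1\}^n$, $U\subseteq[n]$ and $|U|\ge n/2$. A sample from it is obtained from $u$ by flipping each coordinate in $U$ independently with probability $\nu$. There are at most $4^n$ sources. Call a source *central* if $|\mathbb E\sum_ix_i|\le2D$.

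Fix a central source and draw $n^2$ independent samples $x^j$. Call this tuple *typical* if every sample has $|\sum_ix^j_i|\le3D$ and every two samples differ in at least $\nu n/4$ places. The expected distance between two samples is at least $\nu n/2$. By the Hoeffding and Chernoff bounds, the tuple is typical with probability $1-o(1)$.

**Shared terms.** Fix a typical tuple and consider the randomness of $f$. Call a term *shared* if at least two samples satisfy it, and *private to $j$* if only $x^j$ does. The fraction of coordinates on which two given samples are both $+1$ is at most
$$\tfrac12(1+3D/n-\nu/4)\le\tfrac12(1-\nu/5).$$
So the expected number of terms of one DNF satisfied by both is at most $\lambda e^{-\nu w/5}\le\lambda n^{-8}$. The total number of shared terms is Poisson with mean at most $kn^4\lambda n^{-8}\le1/n$. It is therefore less than $n$, except with probability at most $n^{-n}$. Condition on any such set of shared terms.

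**Private terms.** By Poisson splitting, the numbers of private terms are independent across samples and DNFs, and independent of the shared terms. For sample $j$, the mean in each DNF is
$$\lambda_j=\lambda\Big(1+\frac1n\sum_ix^j_i\Big)^w-O(\lambda n^{-6}).$$
Since $3Dw/n=3\theta/\ln n$ and $\lambda=2\ln n+O(1)$, we have $|\lambda_j-\lambda|\le7\theta$ for large $n$.

Let $Y_j$ indicate that every DNF has a term private to $j$. Let $Z_j$ indicate that every DNF without shared terms has one. Then
$$Y_j\le\mathbf 1[f(x^j)=+1]\le Z_j .$$
The $Y_j$ are independent, and so are the $Z_j$. Each has mean $(1-e^{-\lambda_j})^{k'}$ for some $k'\in[k-n,k]$. For small enough $\theta$, all these means are within $\gamma$ of $1/2$. By Hoeffding's inequality, the fraction of samples accepted by $f$ is within $2\gamma$ of $1/2$, except with total probability
$$n^{-n}+2e^{-2\gamma^2n^2}=o(4^{-n}).$$

**Union bound.** Call $f$ *bad* for the source if its acceptance probability differs from $1/2$ by more than $3\gamma$. For a fixed bad $f$, with probability at least $1/2$ the tuple is typical and its accepted fraction differs from $1/2$ by more than $2\gamma$. Averaging over $f$ and the tuple in both orders shows that $\Pr[f\text{ is bad}]=o(4^{-n})$. Hence some $f$ is bad for no central source.

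**Product distributions.** Given means as in the statement, let $U=\{i:|m_i|\le1-2\nu\}$. Draw $u$ with independent coordinates, with means $m_i/(1-2\nu)$ on $U$ and $m_i$ elsewhere. Sampling from $(u,U)$ then reproduces the given distribution. As a function of $u$, the mean coordinate sum of the source has expectation $\sum_im_i$ and variance at most $n$. So the source is central except with probability at most $n/D^2\le\gamma$. ∎

### 2.3 The Majority Theorem (A Three-Way Trade-off)

Budget and authenticity can be met together by answering at once with $p=q_0$. Budget and reasoning can be met together by answering $y_0$ at once. The next theorem gives the price of the remaining pair.

**Theorem 1.** *Let $n$ be odd and let $\delta\to0$.*

*(a) If $\delta n\to\infty$ and $\delta^2n\to0$, then*
$$T(\mathrm{Maj}_n)=(1+o(1))\,\frac{\sqrt\pi}{2z\,\delta^{3/2}\sqrt n}\;\exp\Big(z^2\big(\delta n-\tfrac12\big)+O(\delta^2n^{3/2})\Big).$$

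*(b) If $z\delta\sqrt n$ tends to a fixed limit in $(0,1)$, then $T(\mathrm{Maj}_n)=e^{\Theta(\sqrt n)}$.*

*(c) If $\liminf z\delta\sqrt n>1$, then $T(\mathrm{Maj}_n)=\infty$ for small $\delta$.*

The error term in the exponent of (a) is always $o(\delta n)$. It is $o(1)$ when $n=o(\delta^{-4/3})$. In that range, the proof shows that reading the facts cyclically is optimal up to a factor $1+o(1)$.

*Proof.* In all three cases $v=o(n)$. By Lemma 2, the conditional variance of $\sum_iX_{t,i}$ is $n-\sum_im_i^2\ge n-v$. The Berry–Esseen theorem gives, uniformly over histories,
$$e_t=\Phi\bigg(-\frac{|M_t|}{\sqrt{n-\sum_im_i^2}}\bigg)+O(n^{-1/2}).\tag{3}$$

**A potential function for (a).** We use the classical mean exit time of the Ornstein–Uhlenbeck process (see Darling and Siegert, 1953). For $\alpha>0$ let
$$V(x)=V_\alpha(x)=2\int_0^xe^{\alpha s^2}\int_0^se^{-\alpha r^2}\,dr\,ds .$$
This function is even and convex, and $V''=2+2\alpha xV'$. As $\alpha b^2\to\infty$ with $b>0$,
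$$V'(b)\sim\sqrt{\pi/\alpha}\;e^{\alpha b^2},\qquad V(b)\sim\frac{\sqrt\pi\,e^{\alpha b^2}}{2\alpha^{3/2}b}.\tag{4}$$
For $x\ge0$ the function $V''$ is increasing, so $V'(x)\le xV''(x)$. Since $V'''=2\alpha V'+2\alpha xV''$, it follows that $|(\ln V'')'(x)|\le4\alpha|x|$ for all $x$.

Suppose $\alpha\le2\delta$ and $|x|\le2z\sqrt n$. Let $\xi$ have mean $0$, variance at most $1$, and $|\xi|\le2$. The step $\Delta=-\kappa x+\xi$ satisfies $|\Delta|\le3$ and $\mathbb E\Delta^2=\operatorname{Var}\xi+O(\delta^2n)$. Between $x$ and $x+\Delta$, the function $V''$ changes by a factor $1+O(\delta\sqrt n)$. Taylor's theorem therefore gives
$$\mathbb EV(e^{-\delta}x+\xi)-V(x)=-\kappa xV'(x)+\tfrac g2V''(x)=g+(g\alpha-\kappa)\,xV'(x),\tag{5}$$
where $|g-\operatorname{Var}\xi|\le K\delta\sqrt n$ for a constant $K\ge1$. Note that $xV'(x)\ge0$. Put
$$h=K\delta\sqrt n+e^{-2\delta n}=o(1).$$

**Lower bound in (a).** Consider a system that meets both tolerances and has $\mathbb E\sigma<\infty$. The function $x\mapsto\Phi(-x)$ is convex and decreasing on $[0,\infty)$. Lemma 1(a), equation (3) and Jensen's inequality give
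$$\mathbb E|M_\sigma|\ge b_-:=z\sqrt{n-v}-K'$$
for a constant $K'$.

Take $\alpha=\kappa/(1+h)$. Since $g\le1+h$, the drift (5) is at most $1+h$. Let $\bar V$ equal $V$ on $[-b_-,b_-]$ and continue along its tangent lines outside this interval. Then $\bar V$ is even and convex, and $\bar V\le V$. For each fixed law of $\xi$, the function
$$G(x)=\mathbb E\bar V(e^{-\delta}x+\xi)-\bar V(x)$$
is therefore at most $1+h$ on $[-b_-,b_-]$. For $x\ge b_-$ we have $G'(x)\le e^{-\delta}V'(b_-)-V'(b_-)\le0$. The case $x\le-b_-$ is symmetric, so $G\le1+h$ everywhere.

By (1), optional stopping (valid since $|M_t|\le n$) and Jensen's inequality,
$$(1+h)\,\mathbb E\sigma\ge\mathbb E\bar V(M_\sigma)-\mathbb E\bar V(M_0)\ge V(b_-)-\mathbb E\bar V(M_0).$$

The last term accounts for prefetching. We have $\bar V(x)\le V(b_-/2)+V'(b_-)|x|\,\mathbf 1[|x|>b_-/2]$. By Cauchy–Schwarz, Lemma 2 and (4),
$$\mathbb E\bar V(M_0)\le V(b_-/2)+V'(b_-)\sqrt{2v}\,e^{-b_-^2/(16v)}=o(V(b_-)).$$
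Here we used $V'(b_-)\sqrt v/V(b_-)=O(\sqrt{\delta n})$ and $b_-^2/v=\Theta(\delta n)$. Hence $\mathbb E\sigma\ge(1-o(1))V_\alpha(b_-)$.

**Upper bound in (a).** Read the facts cyclically, starting at slot $1$. For $t\ge n$,
$$\sum_im_i^2=v(1-e^{-2\delta n}),\qquad \operatorname{Var}(\xi_{t+1}\mid H_t)=1-e^{-2\delta n}.$$
Stop at the first $t\ge n$ with
$$|M_t|\ge b_+:=z\sqrt{n-v+ve^{-2\delta n}}+K'.$$
For $K'$ large enough, (3) gives $e_\sigma\le\varepsilon$, so Lemma 1(b) applies.

Take $\alpha=\kappa/(1-h)$. Now $g\ge1-h$, so the drift (5) is at least $1-h$ for $n\le t<\sigma$. If $\sigma>n$, then $|M_t|\le b_++2$ for $n\le t\le\sigma$. Optional stopping gives
$$\mathbb E\sigma\le n+\frac{V_\alpha(b_++2)}{1-h}.$$

In both bounds $\alpha=\delta(1+O(h))$, and the argument $b$ of $V_\alpha$ satisfies $b^2=z^2(n-v)+O(\sqrt n+ve^{-2\delta n})$. Thus
$$\alpha b^2=z^2(\delta n-\tfrac12)+O(\delta^2n^{3/2})+o(1).$$
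Substituting into (4) proves (a). The additive term $n$ is negligible because $\delta n\to\infty$.

**Part (b).** Let $\varepsilon'=\Phi(-z/2)$. By (3), $e_t\le\varepsilon'$ forces $|M_t|\ge z\sqrt n/3$. By (2), this has probability $e^{-\Omega(\delta n)}=e^{-\Omega(\sqrt n)}$. Lemma 1(c) gives the lower bound.

For the upper bound, choose a constant $K$ with $1-e^{-K}>\lim z\delta\sqrt n$. Use the plan that reads $W=\lceil K/\delta\rceil$ distinct facts. The all-plus pattern has mean sum at least $(1-e^{-K})/\delta$, which exceeds $z\sqrt n$ by a constant factor. By (3) its error is at most $\varepsilon$. Apply Lemma 3 with $\omega=2^{-W}$.

**Part (c).** Distinct ages give $|M_t|\le1/\kappa$. By (3), $e_t>\varepsilon$ on every history, and Lemma 1(a) rules out every system. ∎

### 2.4 The Extremal Theorem (The Largest Possible Budget)

Fix $\varepsilon_0\in(0,\varepsilon)$. Call $f$ *answerable* if some possible history of some system has $e_t\le\varepsilon_0$. Let $T^\star(n,\delta)$ be the maximum of $T(f)$ over answerable tasks on $n$ facts. Put
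$$n_1=\sqrt{\frac2\delta\ln\frac1{1-2\varepsilon}},\qquad A=\frac{\ln(1/\delta)}{2\delta}.$$

**Theorem 2.** *Fix $\eta\in(0,1)$ and let $\delta\to0$.*

*(a) If $n\le(1-\eta)n_1$, every task has $T(f)=O(\delta^{-1}\ln(1/\delta))$.*

*(b) If $n\ge(1+\eta)n_1$, then $T(\mathrm{Parity}_n)=\infty$ for small $\delta$, and*
$$\boxed{\;\log_2T^\star(n,\delta)=(1+o(1))\min\{n,A\}.\;}$$

*Proof.* **Part (a).** Use the plan that reads all facts at ages $0,\dots,n-1$. Let $u$ be uniform, and let $X$ be drawn from the corresponding product distribution. The Fourier expansion of $f$ gives
$$\mathbb E[f(u)f(X)]=\sum_S\hat f(S)^2\prod_{i\in S}e^{-\delta a_i}\ge e^{-\delta n^2/2}\ge(1-2\varepsilon)^{(1-\eta)^2}.$$
So $\mathbb Ee(u)\le\Pr[f(u)\ne f(X)]\le\varepsilon-\Omega(1)$. By Markov's inequality, a constant fraction of patterns have $e(u)\le\varepsilon$. Apply Lemma 3.

**Upper bound in (b).** Take a history with $e_t\le\varepsilon_0$. Let $W=\lceil A+K/\delta\rceil$ for a constant $K$, and replace the mean of each fact of age at least $W$ by $0$. For small $\delta$, the $\chi^2$ divergence of the original product distribution from the new one is
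$$\prod_{i:\,a_i\ge W}(1+m_i^2)-1\le\exp(ve^{-2\delta W})-1\le\exp(e^{-2K})-1 .$$
For $K$ large enough, their total variation distance is at most $\varepsilon-\varepsilon_0$. The facts of age below $W$ thus form a plan with at least one pattern of error at most $\varepsilon$. Lemma 3 gives
$$T(f)\le\delta^{-O(1)}\,2^{\min\{n,W\}}=2^{(1+o(1))\min\{n,A\}}.$$

**Parity.** Let $\chi(x)=\prod_ix_i$. For small $\delta$, distinct ages give on every history
$$|\mathbb E[\chi(X_t)\mid H_t]|\le e^{-\delta n(n-1)/2}\le(1-2\varepsilon)^{1+\eta}=:1-2\varepsilon-4\gamma,\tag{6}$$
where $\gamma>0$ is a constant. So $e_t>\varepsilon$ always, and $T(\chi)=\infty$.

**Lower bound in (b): the task.** We may assume $n\le A$. Otherwise we let the task depend only on the first $\lfloor A\rfloor$ facts, and reads of the other facts can be simulated from the seed.

Index the facts by $0,\dots,n-1$ and define
$$S=\Big\{x:\ \sum_{i<k}(x_i-e^{-\delta i})\ge-\sqrt{n/\varepsilon_0}\ \text{ for all }k\le n\Big\}.$$
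Let $f=+1$ on $S$ and $f=\chi$ outside $S$. Consider a history in which each fact $i$ has age $i$ and was read as $+1$. Kolmogorov's maximal inequality gives $\Pr[X_t\notin S\mid H_t]\le\varepsilon_0$, so $f$ is answerable.

We show that every confident history is close to this one. Suppose $e_t\le\varepsilon+\gamma$. Then $|\mathbb E[f(X_t)\mid H_t]|\ge1-2\varepsilon-2\gamma$. Since $|f-\chi|\le2\cdot\mathbf 1_S$, inequality (6) forces $\Pr[X_t\in S\mid H_t]\ge\gamma$. Chebyshev's inequality now gives, for every $k\le n$,
$$R_k:=\sum_{i<k}(e^{-\delta i}-m_i)\le\sqrt{n/\varepsilon_0}+\sqrt{n/\gamma}=O(\sqrt n).\tag{7}$$

**Confidence fixes the reading order.** Fix $\theta\in(0,1/10)$ and let $w=\lceil\theta/\delta\rceil$. Call fact $i$ *misplaced at $k$* if either

- $i\ge k$ and $a_i\le k-w$, or
- $i<k$ and $m_i\le e^{-\delta(k+w)}$.

Write
$$R_k=\sum_{a=0}^{k-1}(e^{-\delta a}-e^{-\delta k})+\sum_{i<k}(e^{-\delta k}-m_i).$$
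A negative term in the second sum has $m_i=e^{-\delta a_i}$ with $a_i<k$. It cancels the term $a=a_i$ of the first sum, and different facts cancel different terms. All remaining terms are nonnegative.

A misplaced fact of the first kind leaves the term $a=a_i$ uncancelled. One of the second kind has its own positive term in the second sum. Either term is at least $e^{-\delta k}(1-e^{-\theta})$. By (7), only $O(\sqrt n\,e^{\delta k})$ facts are misplaced at $k$.

Let the *grid* consist of $n$ and the multiples of $w$ in $[0,n]$. Summing a geometric series, the number of facts misplaced at some grid point is $O(\sqrt n\,e^{\delta n})$. This is $o(n)$, because $e^{2\delta n}/n$ is convex in $n$ and tends to $0$ at both $n=n_1$ and $n=A$.

Consider any other fact $i$, lying between consecutive grid points $k\le i<k'$. It is not misplaced at $k$, so $a_i>k-w\ge i-2w$. It is not misplaced at $k'$, so it was last read as $+1$ and $a_i<k'+w\le i+2w$.

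**The world rarely allows this.** We have shown that $e_t\le\varepsilon+\gamma$ forces all but $o(n)$ of the events
$$E_i=\{X_{s,i}=+1\text{ for some }s\text{ with }|s-(t-i)|\le2w\}.$$
These events concern only the world, and they are independent. A fact flips with probability at most $\delta/2$ per slot, so $\Pr[E_i]\le\frac12+w\delta\le\frac12+2\theta$. A union bound over the exceptional set gives
$$\Pr[e_t\le\varepsilon+\gamma]\le2^{o(n)}\big(\tfrac12+2\theta\big)^n$$
for every system and every $t$. Apply Lemma 1(c). Since $\theta$ can be arbitrarily small, $T(f)\ge2^{(1-o(1))n}$. ∎

### 2.5 The Monotone Theorem (Reasoning without Negation)

A task is *monotone* if changing a fact from $-1$ to $+1$ never lowers the answer. Examples include reachability and deduction from negation-free rules. Such tasks keep a polynomial budget up to $n\approx\delta^{-2/3}$, well past $n_1$.

**Theorem 3.** *There are constants $c,C>0$ such that the following hold whenever $\delta n\le c$.*

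*(a) Every monotone task has $T(f)\le C\delta^{-1}\ln(2n)\exp(C\delta^2n^3)$.*

*(b) If $n$ is large and $\delta^2n^3\ge\ln^6n$, some monotone task has $T(f)\ge\exp(c\,\delta^2n^3/\ln^4n)$.*

*Proof.* **Part (a).** Let $\mu_s$ be the distribution in which each coordinate is independently $+1$ with probability $s$. The function $\varphi(s)=\mu_s(f=+1)$ is nondecreasing.

Put $J=\lceil2/\varepsilon\rceil$ and assume $\delta n\le1/(4J)$. Consider the values $s=\frac12+2j\delta n$ for $0\le j<J$. The intervals $[s-\delta n,s+\delta n]$ lie in $[0,1]$ and have disjoint interiors. So one of these values satisfies
$$\varphi(s+\delta n)-\varphi(s-\delta n)\le\varepsilon/2 .$$

Use the plan that reads all facts at ages $0,\dots,n-1$. Draw $u$ from $\mu_s$, and draw $X$ from the corresponding product distribution. Then $X$ is obtained from $u$ by flipping coordinates independently, each with probability at most $\delta n$.

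The coordinates of $u\vee X$ are independent, and each is $+1$ with probability at most $s+\delta n$. Those of $u\wedge X$ are independent, and each is $+1$ with probability at least $s-\delta n$. By monotonicity,
$$\mathbb E\,e(u)\le\Pr[f(u)\ne f(X)]\le\Pr[f(u\vee X)=+1]-\Pr[f(u\wedge X)=+1]\le\varepsilon/2 .$$
Thus $\Gamma=\{u:e(u)\le\varepsilon\}$ has $\mu_s(\Gamma)\ge1/2$. Cauchy–Schwarz gives
$$\tfrac14\le\mu_s(\Gamma)^2\le\mu_{1/2}(\Gamma)\,\big(1+(2s-1)^2\big)^n\le\mu_{1/2}(\Gamma)\,e^{16J^2\delta^2n^3}.$$
Apply Lemma 3 with $W=n$ and $\omega=\mu_{1/2}(\Gamma)$.

**Part (b).** Choose constants $\varepsilon'$ and $\gamma>0$ with $\varepsilon<\varepsilon'<\frac12-4\gamma$. Define $\nu$ by $1-2\nu=e^{-\delta\lfloor n/2\rfloor}$, so that $\nu=\Theta(\delta n)$. Take $f$ and $D$ from Lemma 4.

On every history, at least $n/2$ facts have age at least $\lfloor n/2\rfloor$, and these satisfy $|m_i|\le1-2\nu$. By Lemma 4, $e_t\le\varepsilon'$ forces $|M_t|>D$. By (2), this has probability at most
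$$2e^{-D^2/(2n)}=\exp\big(-\Omega(\delta^2n^3/\ln^4n)\big).$$
Lemma 1(c) completes the proof. ∎

### 2.6 Discussion

Zhou et al. classify systems by the two properties they keep. Under changing facts, the three classes behave as follows.

1. **Budget–Authenticity systems** can always answer at once by reporting their uncertainty.
2. **Budget–Reasoning systems** can always answer at once with the conclusion their evidence favors. For majority with $\delta n\to\infty$, equations (2) and (3) show that this conclusion is right with probability only $\frac12+o(1)$, whatever was prefetched.
3. **Authenticity–Reasoning systems** may have to wait for an unusual moment at which the recent evidence is decisive. For some tasks no such moment exists. Parity, one of the reasoning examples of Zhou et al., becomes infeasible at every budget beyond $n_1$. With 50 ms calls, hourly redraws and $\varepsilon=0.05$, the formula gives $n_1\approx123$.

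The linear BAR bound can therefore be raised to $2^{(1-o(1))n}$ on answerable tasks. Theorem 2 shows that this exponent is the best possible in the model.

### 2.7 Limitations

**Model of change.** Facts are binary, independent and equally volatile, and the system learns about them only through reads. The results do not apply to a static corpus or to a source that announces its changes.

**Meaning of the losses.** Zhou et al. leave the reasoning loss unspecified, and Premise B3 is our choice. Authenticity is judged when the answer is delivered. If it is enough to reason from each fact as it stood when read, $n$ calls suffice.

**Computation.** Free computation strengthens the lower bounds, but the upper bounds in Theorems 2 and 3 need not be computationally efficient. The policy in Theorem 1(a) uses a constant number of arithmetic operations per slot.

**Remaining gaps.** The upper bound in Theorem 2(b) uses the fixed margin $\varepsilon-\varepsilon_0$. The exponents in Theorem 3 differ by a factor $O(\ln^4n)$, and its hard task is not explicit.

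### 2.8 Future Work

We leave open the constant in the exponent of Theorem 1(b) and the logarithmic factor in Theorem 3. It would also be useful to allow facts that change at different rates, where a system can choose to read the stable ones first.
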